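# A Short Proof of the Equilibrium Characterization for Interval Blotto

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Interval Blotto, $k\ge2$ players each spread a unit budget over $[0,1]$, and every point goes to its highest bidder. Jayanti proved that every symmetric fair equilibrium has marginal distribution $k\cdot\mathrm{Beta}(\frac1{k-1},1)$. We give a short, self-contained proof. For $k\ge3$, it uses one fixed deviation, the function $kx^{k-1}$, and the AM–GM inequality. For $k=2$, it also uses one explicit family of step functions. The same argument shows that every symmetric equilibrium of Interval Blotto is fair, as Jayanti conjectured.

## 1 Introduction

Borel's *Colonel Blotto game* [5] asks how rivals should divide fixed budgets among simultaneous contests, each won by the largest allocation. Jayanti [9] extended the game from finitely many battlefields to measure spaces. The basic example is *Interval Blotto*, in which $k\ge2$ players bid bounded non-negative functions on $[0,1]$ of integral at most one. An equilibrium is *symmetric* if all players use the same mixed strategy, and *fair* if a player's bid has the same distribution at almost every point.

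The central theorem of that paper [9, Theorem 5.4] states that in a symmetric fair equilibrium this distribution must be $\mathcal G=k\cdot\mathrm{Beta}(\frac1{k-1},1)$, whose CDF is

$$\mathcal G(t)=(t/k)^{1/(k-1)},\qquad 0\le t\le k.$$

The original proof first excludes atoms, then excludes gaps in the support, then shows that the highest opposing bid has a linear CDF, and finally computes its slope. Each of the first three stages needs its own family of perturbations, built from the unknown equilibrium. In this paper, we identify the distribution without first establishing any of these regularity properties.

### 1.1 Informal Description of the Proof

Suppose that $k-1$ players use a common fair strategy, and that the last player bids the function $kx^{k-1}$. Her expected winnings are at least her equal share $1/k$, even if she loses all ties. When $k\ge3$, they are strictly larger unless her opponents' marginal is $\mathcal G$. A symmetric equilibrium pays exactly $1/k$, so this proves the theorem for $k\ge3$.

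For three players, the calculation is just the completion of a square. If the opponents' marginal is that of a random variable $Z$ with $\mathbb E[Z]\le1$, then bidding $3x^2$ earns at least

$$\frac13+\int_0^1\big(\mathbb P(Z<3x^2)-x\big)^2\,dx.$$

For larger $k$, the AM–GM inequality takes the place of the square.

### 1.2 Our Contributions

1. We give a short proof of Jayanti's characterization for every $k\ge2$ (Theorem 4.2). The whole proof consists of Lemma 3.2 and Section 4, and it relies on no earlier result about Blotto or Lotto games.

2. By applying the same inequality at each point, we show that every symmetric equilibrium of Interval Blotto is fair (Theorem 5.3). This was conjectured in [9, Section 6]. For $k\ge3$ players with equal budgets, we also determine the marginals of all symmetric equilibria on any battleground that has bounded value density and splits into $k$ parts of equal value.

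### 1.3 Organization of the Paper

Section 2 reviews earlier proofs and the ideas we borrow, and Section 3 defines the game. Section 4 proves the characterization. Section 5 removes the fairness assumption, and Section 6 closes with remarks.

## 2 Prior work

The distribution $\mathcal G$ comes from *General Lotto*, where the budget constraint holds only in expectation. Bell and Cover [2] solved the two-player game with equal budgets, and Myerson [11] showed that $\mathcal G$ gives the unique symmetric equilibrium for $k$ players. Versions of the game were later solved by Wagman and Conitzer [13], Alpern and Howard [1], and Hulko and Whitmeyer [8]. The last of these papers excludes atoms and then uses the calculus of variations. Another approach bounds the payoff of a bid by a supporting line and studies where the bound is attained; see Fang and Noe [6], Nutz and Zhang [12], and Liu et al. [10]. One could deduce the Interval Blotto theorem from uniqueness in Lotto, but this only moves the work into the cited theorem. Our proof needs neither an analysis of atoms and gaps nor a Lagrange multiplier.

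We borrow the following ideas. Jayanti [9, Section 5.1] observed that a player on the interval can imitate a distribution by bidding its inverse CDF, and our deviation $kx^{k-1}$ is the inverse of $\mathcal G$. Testing an unknown optimal strategy against a known one, and against distributions with few values, is familiar from two-player Lotto [2, 7]. Our treatment of $k=2$ follows that tradition. Bichler and Ghosh [3, Section 4] use the convexity of a deviator's payoff in her opponents' common marginals to compute symmetric equilibria of discrete Blotto. Our AM–GM step uses a strict form of this convexity to obtain uniqueness. Finally, Lemma 5.2 is due to Boix-Adserà, Edelman and Jayanti [4] for finite battlegrounds and to Jayanti [9] in general. We reprove it for completeness.

We know of no earlier appearance of identity (1) below, although we have not checked the full text of every Lotto paper cited here.

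## 3 The Blotto Game

We use the model of [9] with unit budgets, and scale the total value to one.

**Definition 3.1.** There are $k\ge2$ players and a measurable *battleground* $\Omega$. It carries a finite *budget measure* $\beta$ and a *value measure* $\upsilon$ with $\upsilon(\Omega)=1$, and these are mutually absolutely continuous. A *bid* is a bounded measurable function $\psi:\Omega\to[0,\infty)$ with $\int\psi\,d\beta\le1$. Each point is shared equally among its highest bidders, and a player's utility is the $\upsilon$-integral of her share. *Interval Blotto* is the case where $\Omega=[0,1]$ and $\beta=\upsilon=\lambda$ is Lebesgue measure. △

A *mixed strategy* is a random bid $\Phi$, and players randomize independently. As is implicit in [9], $\Phi(x)$ is jointly measurable in $x$ and the randomness, so Fubini's theorem applies. A profile is a *Nash equilibrium* if no player can raise her expected utility by changing her own strategy.

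The following lemma is the only consequence of equilibrium that we need.

**Lemma 3.2.** *If $\Phi$ is the common strategy of a symmetric equilibrium, then every bid $\psi$ satisfies*

$$\int_\Omega\mathbb P\big(\Phi(x)<\psi(x)\big)^{k-1}\,d\upsilon(x)\le\frac1k.$$

*Proof.* Utilities sum to one, so by symmetry each player expects $1/k$. The left side is the expected value of the set that a player wins outright by deviating to $\psi$. Ties can only add to her utility. □

## 4 Characterizing the Symmetric Fair Equilibria

### 4.1 An Inequality for the Beta Distribution

For a random variable $Z\ge0$, define

$$W(Z)=\int_0^1\mathbb P\big(Z<ku^{k-1}\big)^{k-1}\,du.$$

This is the expected length that the bid $ku^{k-1}$ wins outright against $k-1$ opponents whose marginals are all distributed as $Z$.

**Lemma 4.1.** *Let $k\ge2$, and let $Z\ge0$ have finite mean. Then*

$$kW(Z)+\mathbb E[Z]\ge2.$$

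*Equality implies that $Z\le k$ almost surely. If $k\ge3$, it also implies that $Z\sim\mathcal G$.*

*Proof.* Put $g(u)=\mathbb P(Z<ku^{k-1})$, so that $W(Z)=\int_0^1g(u)^{k-1}du$. The substitution $t=ku^{k-1}$ gives

$$\mathbb E[\min(Z,k)]=\int_0^k\mathbb P(Z\ge t)\,dt=k-k(k-1)\int_0^1u^{k-2}g(u)\,du.$$

Since $Z=\min(Z,k)+(Z-k)_+$ and $k\int_0^1u^{k-1}du=1$, we obtain

$$kW(Z)+\mathbb E[Z]-2=\mathbb E[(Z-k)_+]+k\int_0^1\Big[g(u)^{k-1}+(k-2)u^{k-1}-(k-1)u^{k-2}g(u)\Big]du.\tag{1}$$

The integrand is non-negative, by AM–GM applied to one copy of $g(u)^{k-1}$ and $k-2$ copies of $u^{k-1}$. This proves the inequality.

If equality holds, both terms on the right of (1) vanish. The first gives $Z\le k$ almost surely. For $k\ge3$, the second gives $g(u)=u$ almost everywhere, by the equality case of AM–GM. Thus $\mathbb P(Z<t)=\mathcal G(t)$ for almost every $t\in[0,k]$, and monotonicity yields $Z\sim\mathcal G$. □

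### 4.2 Uniqueness Proof

**Theorem 4.2** (Jayanti [9, Theorem 5.4]). *For every $k\ge2$, the marginal distribution of any symmetric fair equilibrium of Interval Blotto is $k\cdot\mathrm{Beta}(\frac1{k-1},1)$.*

*Proof.* Let $\Phi$ be the common strategy, and let $Z$ have its marginal distribution. The budget constraint gives $\mathbb E[Z]=\mathbb E\int_0^1\Phi(x)\,dx\le1$. The function $kx^{k-1}$ is a bid, so Lemma 3.2 gives $kW(Z)\le1$. By Lemma 4.1, these two quantities sum to at least $2$. Hence both equal $1$, and equality holds in that lemma. For $k\ge3$, the proof is complete.

For $k=2$, we have learned that $Z\le2$ almost surely and $\mathbb E[Z]=1$. So $F(t)=\mathbb P(Z<t)$ satisfies $\int_0^2F(t)\,dt=1$. Fix $t\in[0,2]$ and $r>2$. Bid $t$ on half of the interval, $r$ on a further length $(2-t)/(2r)$, and zero elsewhere. This costs exactly one, and $F(r)=1$, so Lemma 3.2 gives

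$$\frac{F(t)}2+\frac{2-t}{2r}\le\frac12.$$

Letting $r\downarrow2$ yields $F(t)\le t/2$. Both sides integrate to $1$ over $[0,2]$, so they agree almost everywhere. Thus $Z$ is uniform on $[0,2]$, which is $\mathcal G$. □

## 5 Characterizing Symmetric Equilibria Without Fairness

Lemma 4.1 does not require $Z$ to have mean at most one. We can therefore apply it separately at each point, however the players distribute their spending. We return to a general battleground and fix a version of the *value density* $\rho=d\upsilon/d\beta$ with $0<\rho<\infty$.

**Definition 5.1.** A mixed strategy $\Psi$ is a *Beta strategy* if $\Psi(x)/\rho(x)\sim\mathcal G$ for almost every $x$. △

We first recall the known sufficient condition and construction [9, Lemma 4.3 and Theorem 4.4].

**Lemma 5.2.** *Every profile of Beta strategies is an equilibrium. A Beta strategy exists if $\rho$ is bounded and $\Omega$ has a measurable partition $\Omega_1,\dots,\Omega_k$ into sets of value $1/k$.*

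*Proof.* Against $k-1$ Beta strategies, a bid $\psi$ ties with probability zero at almost every point. It therefore earns

$$\int_\Omega\min\Big(\frac{\psi}{k\rho},1\Big)\,d\upsilon\le\frac1k\int_\Omega\psi\,d\beta\le\frac1k.$$

Utilities sum to one, so in a profile of Beta strategies every player attains this bound. The profile is thus an equilibrium.

For existence, draw $(X_1,\dots,X_k)$ from the Dirichlet distribution with all parameters $\frac1{k-1}$, by dividing $k$ independent $\mathrm{Gamma}(\frac1{k-1},1)$ variables by their sum. Each $X_j$ has distribution $\mathrm{Beta}(\frac1{k-1},1)$. Set $\Psi(x)=k\rho(x)X_j$ for $x\in\Omega_j$. This function is bounded, has the required marginals, and costs $\sum_jkX_j\,\upsilon(\Omega_j)=1$. □

The bound on $\rho$ serves only to make $\Psi$ bounded, as the rules require. It can be dropped if unbounded bids are allowed.

**Theorem 5.3.** *Suppose that either*

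*(a) $k\ge3$ and the game has a Beta strategy, or*

*(b) $k=2$ and the game is Interval Blotto.*

*Then a symmetric profile is an equilibrium if and only if its common strategy is a Beta strategy. In particular, for every $k\ge2$, every symmetric equilibrium of Interval Blotto is fair.*

*Proof.* Lemma 5.2 gives the "if" direction. It also shows that Interval Blotto, where $\rho=1$, has a Beta strategy for every $k\ge2$. So the last sentence of the theorem follows from the rest, and in both cases we may fix a Beta strategy $\Psi$.

Let $\Phi$ be the common strategy of a symmetric equilibrium, and put $Z_x=\Phi(x)/\rho(x)$. For almost every $x$, the ratio $\Psi(x)/\rho(x)$ is distributed as $kU^{k-1}$, with $U$ uniform on $[0,1]$. Apply Lemma 3.2 to each realization of $\Psi$ and take expectations. This gives the first inequality below, and the budget constraint gives the second:

$$\int_\Omega kW(Z_x)\,d\upsilon(x)\le1,\qquad\int_\Omega\mathbb E[Z_x]\,d\upsilon(x)=\mathbb E\int_\Omega\Phi\,d\beta\le1.\tag{2}$$

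By Lemma 4.1, the two integrands sum to at least $2$ almost everywhere. Hence both bounds in (2) are tight, and $Z_x$ attains equality in Lemma 4.1 for almost every $x$. This proves case (a).

In case (b), put $F_x(t)=\mathbb P(Z_x<t)$. For almost every $x$, we have $Z_x\le2$ almost surely. Since also $\int_0^1\mathbb E[Z_x]\,dx=1$,

$$\int_0^1\!\!\int_0^2\big(F_x(t)-t/2\big)\,dt\,dx=0.\tag{3}$$

Fix $t\in[0,2]$, $r>2$, and a measurable set $A$ with $\lambda(A)\le1/2$. Bid $t$ on $A$, bid $r$ on a disjoint set of length $(1-t\lambda(A))/r\in[0,1/2)$, and bid zero elsewhere. Lemma 3.2 gives

$$\int_AF_x(t)\,dx+\frac{1-t\lambda(A)}r\le\frac12.$$

Letting $r\downarrow2$ yields $\int_A(F_x(t)-t/2)\,dx\le0$. This holds for every such $A$, so for each $t$ we have $F_x(t)\le t/2$ for almost every $x$. By (3) and Fubini's theorem, equality holds for almost every pair $(x,t)$. Hence $Z_x$ is uniform on $[0,2]$ for almost every $x$. □

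**Example 5.4.** Case (a) includes Blotto on the Sphere [9] with $k\ge3$ players. It also includes the finite game of [4] with $k\ge3$ players and equal budgets, whenever the battlefields split into $k$ groups of equal value. The condition $k\ge3$ cannot be dropped from (a). With two players and two equally valued battlefields, a Beta strategy exists, but it is also an equilibrium for both players to split their budgets evenly.

## 6 Remarks & Open Problems

The proof of Theorem 4.2 also proves Myerson's uniqueness theorem for the symmetric one-battlefield Lotto game. One only needs to replace each deviation $\psi$ by the distribution of $\psi(U)$, with $U$ uniform on $[0,1]$.

Identity (1) applies to approximate equilibria as well. For instance, consider a symmetric fair profile of three-player Interval Blotto from which no deviation gains more than $\epsilon$. Its marginal $Z$ satisfies $W(Z)\le\frac13+\epsilon$ and $\mathbb E[Z]\le1$, and therefore

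$$\int_0^1\big(\mathbb P(Z<3u^2)-u\big)^2\,du\le\epsilon.$$

Our argument depends on symmetry, which makes the probability of beating all opponents a power of a single function. It would be interesting to find an equally direct treatment of equilibria that are not assumed to be symmetric, and of games with unequal budgets.
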